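# Optimal Swap Regret for Online Linear Optimization with Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-approximation algorithm for a linear optimization problem in $\mathbb R^d$ can be turned into an online algorithm that competes, up to the factor $\alpha$, with the best fixed action. We study the same conversion for *swap regret*, the benchmark that underlies correlated equilibrium. We allow the online ratio to be worse than $\alpha$ by a factor $\lambda\ge1$ and determine the minimax regret. For losses in $[0,1]$ and $T=d^r$ rounds, with $r$ not an integer, the optimal average regret converges to
$$\frac1{1+\lambda+\dots+\lambda^{\lfloor r\rfloor}}$$
as $d\to\infty$, and an oracle-efficient algorithm attains it. The lower bound improves on earlier ones already for ordinary swap regret ($\alpha=\lambda=1$). On longer horizons, minimization and maximization behave differently. For fixed $\lambda\in(1,2]$, the optimal rate for losses is $T^{-(1+o(1))\log\lambda/\log d}$, while for payoffs the *total* regret is bounded independently of $T$, with optimal bound $d^{\Theta(\log d/\log\lambda)}$. The latter result yields a quasi-polynomial scheme for correlated equilibria with relative error.

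## 1 Introduction

In *online linear optimization* [12], a learner repeatedly chooses an action from a set $\mathcal K\subset\mathbb R^d$ and then receives a linear loss or payoff. For many combinatorial sets, optimizing over $\mathcal K$ is NP-hard, and the learner has only an $\alpha$-approximation algorithm. Kakade, Kalai and Ligett [11] showed that this suffices to compete with $\alpha$ times the value of the best fixed action. Garber [9] reduced the average number of oracle calls per round to $O(\log T)$, and Hazan, Hu, Li and Li [10] obtained this oracle complexity together with the optimal regret rate.

These results concern *external* regret. When the players of a game use them, the resulting play is only an approximate coarse correlated equilibrium. A player may still gain a great deal by noticing that whenever she played $x$, she should have played $\phi(x)$. *Swap regret* [3] measures the gain from the best such map $\phi$, and controlling it leads to correlated equilibrium.

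For exponentially large action sets, swap regret is difficult even with an exact oracle. The algorithms of Dagan, Daskalakis, Fishelson and Golowich [4] and of Peng and Rubinstein [14] reach average swap regret $\delta$ after $(d/\delta)^{O(1/\delta)}$ rounds. Daskalakis, Farina, Golowich, Sandholm and Zhang [6] showed that $\exp(\Omega(\min\{d^{1/14},\delta^{-1/6}\}))$ rounds are necessary. However, a learner who uses an approximation algorithm has already accepted a multiplicative error, and may well accept $1.01\alpha$ in place of $\alpha$. This raises the question of how fast swap regret can vanish for each target ratio.

Our main contribution is an answer to this question. Write the target ratio as $\beta=\lambda\alpha$ for losses and $\beta=\alpha/\lambda$ for payoffs, and call $\lambda\ge1$ the *slack*.

- **An exact formula on polynomial horizons.** For losses and $T=d^r$, with $r$ not an integer, the minimax $\beta$-swap regret tends to $1/(1+\lambda+\dots+\lambda^{\lfloor r\rfloor})$. For payoffs the limit is $\beta$ times this value. In particular, for fixed $\delta\in(0,1)$ with $1/\delta$ not an integer, ordinary swap regret $\delta$ takes $d^{\lfloor1/\delta\rfloor+o(1)}$ rounds. Also, no constant slack permits a bound of the form $\mathrm{poly}(d)\,T^{-c}$ with $c>0$ constant.
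- **The optimal exponent for losses.** Any constant slack $\lambda>1$ improves the logarithmic rate to $T^{-(1+o(1))\log\lambda/\log d}$. Inverse-polynomial regret then takes quasi-polynomially many rounds instead of exponentially many.
- **Bounded regret for payoffs.** With slack $1+\gamma$, the total swap regret is at most $(d/\gamma)^{O(\log d/\gamma)}$ on every horizon. We use this to compute correlated equilibria with relative error $\gamma$ and additive error $\delta$, at a cost that is quasi-polynomial in $d$ and logarithmic in $1/\delta$.

| Setting | Earlier upper bound (exact oracle) | Earlier lower bound | This paper (tight) |
|---|---|---|---|
| $\lambda=1$, losses | $O(\log d/\log T)$ [4, 14] | $\Omega(\log^{-6}T)$ [6] | $(1+o(1))\log d/\log T$ |
| $\lambda>1$, losses | as above | – | $T^{-(1+o(1))\log\lambda/\log d}$ |
| $1<\lambda\le2$, payoffs | as above | – | total regret $d^{\Theta(\log d/\log\lambda)}$ |

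*Table 1: Swap regret for fixed $\alpha,\lambda$. The first two rows give average regret when $T$ is superpolynomial in $d$ and $\log T=d^{o(1)}$. The last entry is the supremum over all horizons.*

Technically, our algorithm keeps the hierarchy of lazy learners from [4, 14] and changes it in three ways. The levels receive geometric weights. Each level updates when its own accumulated loss or payoff reaches a threshold, rather than at fixed times. Each level also competes with the individual actions of the level above it. The second change is what gives the optimal exponent and the bounded regret. It requires a base learner whose error depends on its own loss between updates, however large the loss vectors are. We build one by running the separation-or-decomposition procedure of [9] in the geometry of the logarithmic barrier.

For the lower bound, we attach a random string to every node of a tree over the rounds. An action that resembles some of these strings reveals a time before which it was unlikely to be played. From this time alone, a swap map can construct an action that is accurate at one more level of the tree. The comparison holds round by round, so no constant factor is lost.

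### 1.1 Additional related work

Tree-structured adversaries were used for swap regret in [4, 14], and [6] embedded such an adversary in low dimension using random vectors. Our lower bound builds on both ideas. It differs in making each action a product over all levels of the tree, and in the swap map. The complexity of computing correlated equilibria beyond normal-form games is studied in [1].

Polynomial rates are known when the swap maps are restricted, for instance to linear maps [2, 5, 7]. We place no restriction on the maps.

Multiplicative slack for external regret was studied by Foster et al. [8], who also used the logarithmic barrier. Infeasible projections originate in [11] and were extended to mirror descent in [10]. Our amortized count of projection steps follows [9].

### 1.2 Organization of the paper

Section 2 defines the setting and recalls earlier tools. Section 3 constructs the base learner. Section 4 presents the swap regret algorithms and the application to games. Section 5 proves the lower bound and derives the minimax rates.

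## 2 Preliminaries

### 2.1 Swap regret with approximation oracles

Let $d\ge2$ and let $\mathcal K\subset\mathbb R^d_+$ be compact. The adversary chooses vectors $f_t\in\mathbb R^d_+$ such that $x\cdot f_t\le1$ for all $x\in\mathcal K$. We assume Euclidean bounds $\|x\|\le R$ and $\|f_t\|\le F$, with $R,F\ge1$. These enter our results only through logarithms.

Let $\mathrm{opt}(g)$ denote $\min_{x\in\mathcal K}x\cdot g$ for losses and $\max_{x\in\mathcal K}x\cdot g$ for payoffs. An *$\alpha$-approximation oracle* is a map $\mathcal O:\mathbb R^d_+\to\mathcal K$ satisfying
$$\mathcal O(c)\cdot c\le\alpha\,\mathrm{opt}(c)\quad(\text{losses},\ \alpha\ge1),\qquad \mathcal O(c)\cdot c\ge\alpha\,\mathrm{opt}(c)\quad(\text{payoffs},\ 0<\alpha\le1).$$

On round $t$, the learner chooses a finitely supported distribution $\pi_t$ on $\mathcal K$ and then observes $f_t$. A *black-box* learner puts mass only on points returned by the oracle, since it cannot know that other points are feasible. As in [3, 4, 14], regret is measured on the distributions. Put
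$$g_x=\sum_{t=1}^T\pi_t(x)f_t,\qquad L=\sum_x x\cdot g_x,\qquad W=\sum_x\mathrm{opt}(g_x).$$
Thus $L$ is the learner's total loss or payoff, and $W$ is its value after applying the best map $\phi:\mathcal K\to\mathcal K$. The *$\beta$-swap regret* is
$$\mathrm{Reg}_\beta=\frac{L-\beta W}{T}\quad\text{for losses},\qquad \mathrm{Reg}_\beta=\frac{\beta W-L}{T}\quad\text{for payoffs}.$$
Throughout, $\beta=\lambda\alpha$ for losses and $\beta=\alpha/\lambda$ for payoffs, where $\lambda\ge1$.

When $\alpha\ne1$, actions that beat the ratio $\alpha$ can compensate for actions that miss it. Our algorithms also control a stronger benchmark that removes this compensation. Define
$$v(x,g)=\begin{cases}\min\{x\cdot g,\ \alpha\,\mathrm{opt}(g)\}&\text{for losses},\\ \max\{x\cdot g,\ \alpha\,\mathrm{opt}(g)\}&\text{for payoffs},\end{cases}\qquad V=\sum_xv(x,g_x).$$
Then $|L-V|$ is the sum, over all actions $x$, of the amount by which $x$ fails to be an $\alpha$-approximate best response to $g_x$. The functions $\mathrm{opt}$ and $v(x,\cdot)$ are positively homogeneous. They are superadditive for losses and subadditive for payoffs.

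### 2.2 Additional notation

Products, quotients and inequalities of vectors are coordinatewise, and a dot denotes the inner product. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $f_I=\sum_{t\in I}f_t$. We also set
$$\Gamma_k(\lambda)=1+\lambda+\dots+\lambda^k,\qquad\theta=\min\{1,\beta\}.$$

### 2.3 Basic algorithmic tools and the TreeSwap approach

#### 2.3.1 Separation or decomposition

We use the following result, which combines Lemmas 1 and 5 of [9]. The payoff case is stated there for $\alpha<1$, and its proof applies unchanged to $\alpha=1$.

**Lemma 1** (Garber [9]). *Let $\mathcal X\subset\mathbb R^d_+$ be a compact set with an $\alpha$-approximation oracle, whose points have norm at most $\rho$, where $\rho\ge1$. Given $y\in\mathbb R^d$ and $\epsilon\in(0,1]$, a procedure based on the Ellipsoid method makes $O\big(d^2\ln(2+((\alpha+1)\rho+\|y\|)/\epsilon)\big)$ oracle calls and returns one of the following:*

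1. *a vector $w$ with $\|w\|\le1$ and $(y-u)\cdot w\ge\epsilon$ for all $u\in\alpha\mathcal X$;*
2. *a distribution on the oracle's outputs whose mean is at most $y+3\epsilon\mathbf 1$ for losses, and at least $y-3\epsilon\mathbf 1$ for payoffs.*

#### 2.3.2 The TreeSwap approach

The algorithms of [4, 14] play a uniform mixture of several levels. Level $h$ holds its distribution fixed for phases of $b^h$ rounds, and runs a fresh external-regret algorithm inside each phase of level $h+1$. On a phase where a distribution is fixed, no swap map beats the best fixed action. Hence level $h$ does almost as well as any swap of level $h+1$, and the sum over levels telescopes to a single boundary term.

With slack $\lambda$, geometric weights make this boundary term exponentially small in the number of levels. The external regret must then be made equally small. With phases of fixed length, this analysis needs $b$ to grow polynomially in the inverse of the target regret. The next section removes this dependence.

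## 3 Lazy Log-Barrier Descent with Infeasible Projections

Fix $\epsilon\in(0,1/12]$. For losses, put
$$\kappa=\frac1{dFT},\qquad z^0=(\alpha R+\kappa)\mathbf 1,\qquad\Lambda=\ln\frac{2\alpha dRFT}{\epsilon}.$$
For payoffs, put
$$\kappa=0,\qquad z^0_i=\frac{\mathcal O(e_i)_i}{\alpha},\qquad\Lambda=\ln\frac d{\alpha^2\epsilon}.$$
In the payoff case, $M_i=\max_{x\in\mathcal K}x_i$ satisfies $M_i\le z^0_i\le M_i/\alpha$. Coordinates with $z_i^0=0$ vanish on $\mathcal K$ and can be ignored, so we assume $z^0>0$. In both cases let $A=5d\Lambda/\epsilon$.

The base learner is also given a finite nonempty set $\mathcal S\subset\mathcal K$, with which it must compete at ratio one. On input $c$, return the best point of $\mathcal S\cup\{\mathcal O(c)\}$. This is an $\alpha$-approximation oracle for $\mathcal K'=\mathcal K\cup\alpha^{-1}\mathcal S$, and all its outputs lie in $\mathcal K$. For $z>0$, querying it at $c/z$ and dividing the answer by $z$ gives an $\alpha$-approximation oracle for $\mathcal K'/z$. Every point of $\alpha\mathcal K'$ is at most $z^0$, so $\rho=1+\|z^0/z\|/\alpha$ is a valid radius for $\mathcal K'/z$.

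> **Algorithm 1: Lazy log-barrier descent**
>
> Input: a threshold $B\ge1$ and the set $\mathcal S$. Set $\eta=\epsilon/(4B)$ and $z\gets z^0$.
>
> 1. Apply Lemma 1 to the set $\mathcal K'/z$ and the point $y=(z-\kappa\mathbf 1)/z$.
> 2. If it returns a vector $w$, set $z\gets z/(\mathbf 1+\epsilon w/2)$ and go to step 1.
> 3. Otherwise, multiply the returned points by $z$ to obtain a distribution $\pi$ on $\mathcal K$, with mean $s$.
> 4. Begin a *phase*: play $\pi$ until the sum $g$ of the vectors observed in this phase satisfies $s\cdot g\ge B$.
> 5. For losses, set $\tilde g=\frac{s\cdot g}{(1+3\epsilon)\,z\cdot g}\,g$ and $z\gets z/(\mathbf 1+\eta z\tilde g)$. For payoffs, set $z\gets z/(\mathbf 1-\eta zg)$. Go to step 1.

**Lemma 2.** *Run Algorithm 1 on an interval $I$ of rounds, possibly stopping in the middle of a phase, and let $L_I$ be its total loss or payoff. For every $x\in\mathcal S$,*
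$$(1-4\epsilon)L_I\le v(x,f_I)+AB\quad\text{for losses},$$
$$L_I\ge(1-5\epsilon)v(x,f_I)-AB\quad\text{for payoffs}.$$
*The run makes $O\big(md^3\epsilon^{-2}\Lambda(\Lambda+\ln m)\big)$ oracle calls, where $m$ is the number of rounds for losses and the number of phases for payoffs.*

**Proof.** Fix $u'\in\alpha\mathcal K\cup\mathcal S=\alpha\mathcal K'$. For losses, let $u=u'+\kappa\mathbf 1$. For payoffs, let $u=(1-\epsilon)u'+\epsilon\alpha\bar x$, where $\bar x$ is the average of $d$ points of $\mathcal K$ that maximize the respective coordinates. In both cases $e^{-\Lambda}z^0\le u\le z^0$. We track the potential
$$D(z)=\sum_{i=1}^d\Big(\frac{u_i}{z_i}-1-\ln\frac{u_i}{z_i}\Big)\ge0,$$
which satisfies $D(z^0)\le d\Lambda$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, every vector $a$ with $\|a\|\le1/2$ satisfies
$$D\Big(\frac z{\mathbf 1+a}\Big)-D(z)\le a\cdot\Big(\frac uz-\mathbf 1\Big)+\|a\|^2.\tag{1}$$

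In step 2, Lemma 1 gives $(\mathbf 1-u/z)\cdot w\ge\epsilon$. For payoffs, this uses that $u$ lies in the convex hull of $\alpha\mathcal K'$. By (1), each such step decreases $D$ by at least $\epsilon^2/4$. Step 3 is therefore reached, and it gives
$$s\le(1+3\epsilon)z\quad\text{for losses},\qquad s\ge(1-3\epsilon)z\quad\text{for payoffs}.\tag{2}$$

Every phase has $s\cdot g\le B+1\le2B$. For the analysis, we perform step 5 after the last phase too, unless its vector $g$ is zero.

*Losses.* By (2), $\tilde g\le g$. The vector $a=\eta z\tilde g$ satisfies $\|a\|\le\eta\,z\cdot\tilde g\le\epsilon$. By (1), step 5 changes $D$ by at most
$$\eta\big(u\cdot\tilde g-(1-\epsilon)\,z\cdot\tilde g\big)\le\eta\Big(u\cdot g-\frac{1-\epsilon}{1+3\epsilon}\,s\cdot g\Big).$$
Sum over the phases, and use $D\ge0$ and $\kappa\mathbf 1\cdot f_I\le1$. This gives
$$(1-4\epsilon)L_I\le u'\cdot f_I+1+\frac{d\Lambda}{\eta}\le u'\cdot f_I+AB.$$

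*Payoffs.* By (2), $z\cdot g\le4B$. The vector $a=-\eta zg$ therefore satisfies $\|a\|\le\eta\,z\cdot g\le\epsilon$. By (1), step 5 changes $D$ by at most $\eta\big((1+\epsilon)z\cdot g-u\cdot g\big)$. Summing gives
$$(1-\epsilon)\,u'\cdot f_I\le u\cdot f_I\le\frac{1+\epsilon}{1-3\epsilon}L_I+\frac{d\Lambda}\eta,$$
and hence $L_I\ge(1-5\epsilon)\,u'\cdot f_I-AB$.

In both cases, choosing the best $u'\in\alpha\mathcal K\cup\{x\}$ proves the stated inequality.

To count oracle calls, take $u'\in\mathcal S$. The total increase of $D$ in step 5 is at most $\eta(|I|+1)$ for losses, and at most $2\epsilon$ per phase for payoffs. Thus $D\le d\Lambda+2m$ throughout the run, and Lemma 1 is applied $O((d\Lambda+m)/\epsilon^2)$ times. Since $t-1-\ln t\ge t/2-1$, we always have $u_i/z_i\le2D+2$, and so $z^0_i/z_i\le e^\Lambda(2D+2)$. This bounds both $\rho$ and $\|y\|$, and each application costs $O(d^2(\Lambda+\ln m))$ calls. ∎

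The additive error $AB$ depends on the threshold and not on the lengths of the phases. In the next section this lets us charge the error of each level to the losses or payoffs of the levels above it.

## 4 Efficient Algorithms for Swap Regret

### 4.1 Algorithm for losses and payoffs

> **Algorithm 2: Weighted hierarchy of lazy learners**
>
> Input: an integer $k\ge1$, a slack $\lambda\ge1$, an accuracy $\epsilon\le1/12$, and a unit $B_0\ge1$. Set
> $$b=4\lambda A/\epsilon,\qquad B_h=B_0b^h,\qquad\mu=(1-6\epsilon)\lambda.$$
> For $h=0,\dots,k$, let $p_h=\mu^{k-h}/\Gamma_k(\mu)$ for losses and $p_h=\mu^h/\Gamma_k(\mu)$ for payoffs.
>
> 1. Level $k$ has a single phase, in which it plays uniformly from the list $\mathcal O(e_1),\dots,\mathcal O(e_d)$.
> 2. For $h=k-1,\dots,0$: whenever level $h+1$ begins a phase, level $h$ discards its state and starts Algorithm 1 with threshold $B_h$. Its set $\mathcal S$ is the support of the new distribution of level $h+1$.
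> 3. On each round, play the mixture of the levels with weights $p_0,\dots,p_k$, and pass $f_t$ to every level.

Let $L_h$ be the total loss or payoff of level $h$, so that $L=\sum_hp_hL_h$. Let $\mathcal I_h$ be the set of phases of level $h$, let $\pi_{h,I}$ be its distribution on phase $I$, and define
$$V_h=\sum_{I\in\mathcal I_h}\mathbb E_{x\sim\pi_{h,I}}\,v(x,f_I).$$
Since $g_x=\sum_hp_h\sum_{I\in\mathcal I_h}\pi_{h,I}(x)f_I$, superadditivity and subadditivity give
$$V\ge\sum_hp_hV_h\quad\text{for losses},\qquad V\le\sum_hp_hV_h\quad\text{for payoffs}.\tag{3}$$

**Lemma 3.** *Let $L'=\sum_{h<k}p_hL_h$ and $V'=\sum_{h\ge1}p_hV_h$. Then*
$$L'\le\lambda V'+2\epsilon p_kB_k\quad\text{for losses},\qquad L'\ge V'/\lambda-\epsilon p_kB_k\quad\text{for payoffs}.$$

**Proof.** Let $N_h=|\mathcal I_h|$. Level $h<k$ makes $N_{h+1}$ runs of Algorithm 1. In each run, every phase except possibly the last contributes at least $B_h$ to $L_h$. Hence $N_h\le N_{h+1}+L_h/B_h$. As $N_k=1$,
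$$N_h\le1+\sum_{j=h}^{k-1}\frac{L_j}{B_j}.\tag{4}$$

The weighted sum of the additive errors from Lemma 2 is $E=A\sum_{h<k}p_hB_hN_{h+1}$. Because $1/2\le\mu\le\lambda$, we have $p_h\le2\lambda p_{h+1}$ in both cases. By the choice of $b$,
$$p_hB_h\le\frac{\epsilon}{2A}\,p_{h+1}B_{h+1}.$$
Summing a geometric series gives $A\sum_{h<j}p_hB_h\le\epsilon p_jB_j$ for every $j\le k$. Substitute (4) into $E$ and exchange the order of summation to obtain
$$E\le\epsilon p_kB_k+\epsilon L'.\tag{5}$$

Now apply Lemma 2 to level $h$ on each phase $I\in\mathcal I_{h+1}$, and average over $x\sim\pi_{h+1,I}$. Sum over $I$, and then over $h<k$ with weights $p_h$.

For losses, $p_h=\mu p_{h+1}$, so $(1-4\epsilon)L'\le\mu V'+E$. By (5),
$$(1-5\epsilon)L'\le\mu V'+\epsilon p_kB_k.$$
For payoffs, $p_h=p_{h+1}/\mu$, so $L'\ge(1-5\epsilon)V'/\mu-E$. By (5),
$$(1+\epsilon)L'\ge(1-5\epsilon)V'/\mu-\epsilon p_kB_k.$$
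Both claims follow from $\mu=(1-6\epsilon)\lambda$ and $\epsilon\le1/12$. ∎

**Theorem 1** (Main upper bound). *Fix $\lambda\ge1$, an integer $k\ge1$ and $\zeta\in(0,1)$. Run Algorithm 2 with $\epsilon=\zeta/(24k)$ and $B_0=1$. If*
$$\theta T\ge\big(20\lambda^2d\Lambda/\epsilon^2\big)^k,$$
*then for every sequence $f_1,\dots,f_T$,*
$$\mathrm{Reg}_\beta\le(1+\zeta)\,\frac{\theta}{\Gamma_k(\lambda)}.$$
*For losses, the same bound holds for $(L-\lambda V)/T$. The average number of oracle calls per round is $O\big(kd^3\epsilon^{-2}\Lambda(\Lambda+\ln T)\big)$.*

**Proof.** The hypothesis says that $\theta T\ge(\lambda b)^k$.

For losses, $\alpha W\ge V\ge V'$ by (3), and $L_k\le T$. Lemma 3 gives
$$L-\beta W\le L-\lambda V\le p_k(T+2\epsilon b^k)\le\frac{(1+2\epsilon)T}{\Gamma_k(\mu)}.$$

For payoffs, subadditivity of $\mathrm{opt}$ gives
$$\alpha W\le\sum_hp_h\sum_{I\in\mathcal I_h}\alpha\,\mathrm{opt}(f_I)\le\alpha p_0T+V'.$$
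Since $L\ge L'$ and $p_k\le\lambda^kp_0$, Lemma 3 gives
$$\beta W-L\le\beta p_0T+\epsilon p_kb^k\le\frac{(1+\epsilon)\beta T}{\Gamma_k(\mu)}.$$

Finally, $\Gamma_k(\mu)\ge(1-6\epsilon k)\Gamma_k(\lambda)=(1-\zeta/4)\Gamma_k(\lambda)$, and $(1+2\epsilon)/(1-\zeta/4)\le1+\zeta$. The oracle bound follows from Lemma 2, because the runs of each level partition the $T$ rounds. ∎

The algorithm chooses its distributions deterministically, so the theorem also holds against adaptive adversaries.

### 4.2 Bounded total regret for payoffs

For payoffs, the top level earns at least an $\alpha/d$ fraction of the best payoff on every round. With enough levels, this covers the entire boundary term.

**Theorem 2.** *Consider payoffs with $\alpha\ge1/d$, and fix $\gamma\in(0,1]$. There are a black-box learner and a number $Q=(d/\gamma)^{O(\log d/\gamma)}$ such that, for every $T$ and every sequence of payoff vectors,*
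$$\sum_x\big(\alpha\,\mathrm{opt}(g_x)-x\cdot g_x\big)_+\le\gamma L+Q.\tag{6}$$
*In particular, $T\cdot\mathrm{Reg}_{\alpha/(1+\gamma)}\le Q$. The learner makes at most $Q\log_2(2T)$ oracle calls and changes its distribution at most that many times.*

**Proof.** Run Algorithm 2 with slack parameter $\lambda=1+\gamma/2$ and $\epsilon=\gamma/48$, so that $\mu\ge1+\gamma/4$. Take $k=\lceil2\ln d/\ln\mu\rceil$. None of these parameters depends on $T$, and $b^k=(d/\gamma)^{O(\log d/\gamma)}$.

The mean of the top level has $i$th coordinate at least $\alpha M_i/d$. Therefore
$$V_0\le\sum_t\mathrm{opt}(f_t)\le\frac d\alpha L_k\le\mu^kL_k,$$
which means that $p_0V_0\le p_kL_k$. By (3) and Lemma 3,
$$V\le p_kL_k+\lambda L'+\lambda\epsilon B_k\le\lambda L+2\epsilon B_0b^k.\tag{7}$$

To limit the number of updates, divide the game into epochs $j=0,1,\dots$. Epoch $j$ restarts Algorithm 2 with $B_0=2^j$, and ends when the payoff earned in it reaches $2^jb^k$. If round $T$ lies in epoch $J$, then $L\ge(2^J-1)b^k$. The quantity $V$ is subadditive across epochs, so (7) gives
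$$V\le\lambda L+2\epsilon(2^{J+1}-1)b^k\le(\lambda+4\epsilon)L+2\epsilon b^k\le(1+\gamma)L+b^k.$$
The left side of (6) equals $V-L$, so (6) follows. The regret bound follows from $\alpha W\le V$.

There are $O(\log(2T))$ epochs. Epoch $j$ earns at most $2^jb^k+1$, and $p_0$ is the smallest weight. By (4), each level has at most $1+2b^k/p_0$ phases in that epoch. Since $1/p_0=\Gamma_k(\mu)=O(kd^2)$, Lemma 2 gives the remaining bounds for a suitable $Q$. ∎

### 4.3 Correlated equilibria with relative error

Consider a game with $m$ players. Player $i$ has an action set $\mathcal K_i\subset\mathbb R^d_+$ and an $\alpha$-approximation oracle for it, with $\alpha\ge1/d$. Her payoff is $U_i(x)=x_i\cdot f_i(x_{-i})\in[0,1]$, where $f_i\ge0$. As in [13], we assume that the expectation of $f_i$ can be evaluated under any product of explicitly given distributions. Perfect-recall extensive-form games with payoffs in $[0,1]$, written in sequence form, are an example with $\alpha=1$.

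**Corollary 1.** *For $\gamma,\delta\in(0,1]$, one can compute a mixture $\mathcal D$ of product distributions such that, for $x\sim\mathcal D$ and every player $i$,*
$$\mathbb E\Big[\Big(\alpha\max_{y\in\mathcal K_i}\mathbb E[U_i(y,x_{-i})\mid x_i]-\mathbb E[U_i(x)\mid x_i]\Big)_+\Big]\le\gamma\,\mathbb E[U_i(x)]+\delta.$$
*The computation uses $m^2(d/\gamma)^{O(\log d/\gamma)}\log(2/\delta)$ oracle calls and evaluations of expectations.*

**Proof.** Let all players run the learner of Theorem 2 for $T=\lceil Q/\delta\rceil$ rounds, each receiving her expected payoff vector. Let $\mathcal D$ be the average of the $T$ product distributions. For player $i$ and an action $a$,
$$g_a/T=\Pr[x_i=a]\;\mathbb E[f_i(x_{-i})\mid x_i=a].$$
The claimed inequality is therefore (6) divided by $T$.

While no player changes her distribution, all payoff vectors stay constant. The next round at which a phase or an epoch ends can thus be found by division, and the simulation can jump to it. By the count in the proof of Theorem 2, there are $O(mQ\log(2T))$ jumps. Each requires $m$ evaluations. ∎

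An additive guarantee gives relative error $\gamma$ only if its error is below $\gamma\,\mathbb E[U_i]$. The bounds of [4, 14] are then exponential in $1/(\gamma\,\mathbb E[U_i])$. In Corollary 1, the dependence on the scale of the equilibrium payoffs is logarithmic.

## 5 A Matching Lower Bound

### 5.1 The construction

**Theorem 3** (Main lower bound). *Fix $\alpha$, $\lambda\ge1$, $\zeta\in(0,1)$, and integers $k\ge0$ and $T\ge1$. Write $\Gamma=\Gamma_k(\lambda)$ and set*
$$q=\begin{cases}\lceil4(k+1)/\zeta\rceil&\text{for losses},\\ \lceil4\lambda\Gamma/\zeta\rceil&\text{for payoffs},\end{cases}\qquad n=\Big\lceil3q\ln\frac{4(k+1)\lambda\Gamma T}{\zeta}\Big\rceil,\qquad b=\big\lceil T^{1/(k+1)}\big\rceil.$$
*If $d\ge(k+1)bnq$, there are a set $\mathcal K\subset[0,1]^d$, an $\alpha$-approximation oracle, and an oblivious random sequence $f_1,\dots,f_T\in[0,1]^d$ with $x\cdot f_t\le1$ on $\mathcal K$, such that every black-box learner satisfies*
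$$\mathbb E[\mathrm{Reg}_\beta]\ge(1-\zeta)\,\frac\theta{\Gamma_k(\lambda)}.$$
*The learner may be randomized and may make any number of oracle calls. For $\alpha=1$, the bound holds for all learners, including those that know $\mathcal K$.*

**Proof.** We first treat $\alpha=1$.

*The actions.* An action is an array $x=(x^{h,i})$ of strings in $[q]^n$, indexed by $h\in[k+1]$ and $i\in[b]$. Encode each symbol by a standard basis vector of $\mathbb R^q$, and pad with zeros to dimension $d$. Call the resulting set $\mathcal K_0$. For two strings, let $\mathrm{agr}$ denote the fraction of positions in which they agree.

*The adversary.* Take a complete ordered $b$-ary tree of depth $k+1$, and identify the rounds with its first $T$ leaves. The *start time* of a node is the index of its first leaf. Give each non-root node $\omega$ an independent uniform string $\sigma_\omega\in[q]^n$. If $\omega$ has depth $h$ and is the $i$th child of its parent, put
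$$a(x,\omega)=\mathrm{agr}(x^{h,i},\sigma_\omega).$$
Let $\omega_h(t)$ be the ancestor of leaf $t$ at depth $h$. With $\xi=2/q$ and $\nu=\lambda/(1-\xi)$, define $f_t$ by
$$x\cdot f_t=\sum_{h=1}^{k+1}\frac{\nu^{k+1-h}}{\Gamma_k(\nu)}\big(1-a(x,\omega_h(t))\big)\quad\text{for losses},$$
$$x\cdot f_t=\sum_{h=1}^{k+1}\frac{\lambda^{h-1}}{\Gamma}\,a(x,\omega_h(t))\quad\text{for payoffs}.$$
Agreement and disagreement are both non-negative linear functions of the encoding. The weights in each sum add up to one, so $f_t\in[0,1]^d$ and $x\cdot f_t\le1$.

*The swap map.* Say that $x$ *resembles* a non-root node $\omega$ if $a(x,\omega)>\xi$. Among nodes that start by round $T$, let $\tau(x)$ be the latest start time of a node that $x$ resembles. Set $\tau(x)=0$ if there is none.

For a round $\tau$, let $y_\tau$ be the action whose entry $(h,i)$ is the string of the $i$th child of $\omega_{h-1}(\tau)$. Thus $y_\tau$ lists the strings of all children of all ancestors of $\tau$. Set $y_0=y_1$ and
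$$\phi(x)=y_{\tau(x)}.$$
Define
$$\Delta_t(x)=\begin{cases}x\cdot f_t-\lambda\,\phi(x)\cdot f_t&\text{for losses},\\ \phi(x)\cdot f_t-\lambda\,x\cdot f_t&\text{for payoffs}.\end{cases}$$
Always $\Delta_t(x)\ge-\lambda$. We claim that
$$\tau(x)<t\quad\Longrightarrow\quad\Delta_t(x)\ge\frac{1-\zeta/2}{\Gamma}.\tag{8}$$

Suppose $\tau(x)<t$. Let $j\le k$ be the depth of the lowest common ancestor of the leaves $\tau(x)$ and $t$, with $j=0$ if $\tau(x)=0$. Two facts hold.

- For $h>j$, the node $\omega_h(t)$ starts after $\tau(x)$. Hence $a(x,\omega_h(t))\le\xi$.
- For $h\le j+1$, the string of $\omega_h(t)$ is listed in $\phi(x)$, because the parent of this node is the root or an ancestor of $\tau(x)$. Hence $a(\phi(x),\omega_h(t))=1$.

We use the convention $\Gamma_{-1}=0$ and the identity $\Gamma_i(c)-c\,\Gamma_{i-1}(c)=1$. For losses, the two facts give
$$\Delta_t(x)\ge\frac{(1-\xi)\Gamma_{k-j}(\nu)-\lambda\Gamma_{k-j-1}(\nu)}{\Gamma_k(\nu)}=\frac{1-\xi}{\Gamma_k(\nu)}\ge\frac{(1-\xi)^{k+1}}{\Gamma}.$$
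For payoffs, they give
$$\Delta_t(x)\ge\frac{\Gamma_j(\lambda)}\Gamma-\lambda\Big(\frac{\Gamma_{j-1}(\lambda)}\Gamma+\xi\Big)=\frac1\Gamma-\lambda\xi.$$
In both cases, the choice of $q$ yields (8).

*The learner rarely resembles a future node.* Let $x_t\sim\pi_t$. The vectors $f_1,\dots,f_{t-1}$ depend only on strings of nodes that start before $t$. So if $\omega$ starts at time $t$ or later, then $\sigma_\omega$ is independent of $x_t$, and $n\,a(x_t,\omega)$ is binomial with parameters $n$ and $1/q$. By the Chernoff bound, $x_t$ resembles $\omega$ with probability at most $e^{-n/(3q)}$. At most $(k+1)T$ non-root nodes start by round $T$, so
$$\Pr[\tau(x_t)\ge t]\le(k+1)Te^{-n/(3q)}\le\frac\zeta{4\lambda\Gamma}.$$
Together with (8), this gives
$$\mathbb E[\Delta_t(x_t)]\ge\frac{1-\zeta/2}\Gamma-(1+\lambda)\frac\zeta{4\lambda\Gamma}\ge\frac{1-\zeta}\Gamma.$$
The map $\phi$ is one of the maps allowed in the definition of $W$. Therefore
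$$\mathbb E[\mathrm{Reg}_\beta]\ge\frac\theta T\sum_t\mathbb E[\Delta_t(x_t)],$$
which proves the theorem for $\alpha=1$.

*General $\alpha$.* For losses, take $\mathcal K=\mathcal K_0\cup\alpha^{-1}\mathcal K_0$, and let the oracle return an exact minimizer over $\mathcal K_0$. For payoffs, take $\mathcal K=\mathcal K_0\cup\alpha\mathcal K_0$, and let the oracle return an exact maximizer over $\alpha\mathcal K_0$. Both are $\alpha$-approximation oracles, and neither depends on the random strings. A black-box learner plays in $\mathcal K_0$ or in $\alpha\mathcal K_0$, respectively. Use the swap map $x\mapsto\phi(x)/\alpha$ for losses and $\alpha x\mapsto\phi(x)$ for payoffs. The regret on round $t$ is again $\theta\Delta_t(x)$, so the same bound follows. ∎

The set $\mathcal K_0$ is the vertex set of a product of simplices, so linear optimization over it is trivial. It has at most $2^d$ points. The case $\alpha=1$ of Theorem 3 therefore also holds for prediction with $N$ experts, with $d=\lfloor\log_2N\rfloor$.

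### 5.2 The minimax rates

Let $\mathcal R(d,T)$ be the smallest expected $\beta$-swap regret that a black-box learner can guarantee over all sets, oracles and oblivious sequences with $R=F=d$.

**Corollary 2.** *Fix $\alpha$ and $\lambda\ge1$, and let $d\to\infty$.*

1. *If $T=\lfloor d^r\rfloor$ for a fixed non-integer $r>0$, then for both losses and payoffs,*
$$\mathcal R(d,T)\longrightarrow\frac{\min\{1,\beta\}}{1+\lambda+\dots+\lambda^{\lfloor r\rfloor}}.$$
2. *For losses, if $\log T/\log d\to\infty$ and $\log T=d^{o(1)}$, then*
$$\mathcal R(d,T)=\begin{cases}(1+o(1))\log d/\log T&\text{if }\lambda=1,\\ T^{-(1+o(1))\log\lambda/\log d}&\text{if }\lambda>1.\end{cases}$$
3. *For payoffs and $1<\lambda\le2$, we have $\sup_TT\,\mathcal R(d,T)=d^{\Theta(\log d/\log\lambda)}$, with absolute constants in the exponent.*

**Proof.** For part 1, take $k=\lfloor r\rfloor$ and fix $\zeta$. Theorem 1 requires a horizon of order $(d\log d)^k=o(T)$. For $k=0$, the trivial bound $\mathrm{Reg}_\beta\le\theta$ replaces it. Theorem 3 requires dimension $O(d^{r/(k+1)}\log d)=o(d)$. Both bounds therefore apply for large $d$, and we let $\zeta\to0$.

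For part 2, take $\zeta=1/\ln d$ and $H=(\ln T)^7=d^{o(1)}$. For large $d$ and $1\le k\le\ln T$, the base of the power in Theorem 1 is at most $dH$, and the factor $(k+1)nq$ in Theorem 3 is $O(\ln^6T)$. So Theorem 1 applies with $k=\lfloor\ln T/\ln(dH)\rfloor$, and Theorem 3 applies with $k=\lceil\ln T/\ln(d/H)\rceil$. Both values are $(1+o(1))\log T/\log d$. The claim follows from $\Gamma_k(1)=k+1$, and from $\Gamma_k(\lambda)=\Theta(\lambda^k)$ for fixed $\lambda>1$.

For part 3, the upper bound is Theorem 2 with $\gamma=\lambda-1$. For the lower bound, apply Theorem 3 with
$$\zeta=\tfrac12,\qquad k=\Big\lfloor\frac{\ln d}{10\ln\lambda}\Big\rfloor,\qquad T=\lceil\sqrt d\,\rceil^{k+1}.$$
Then $\Gamma$, $q$ and $n$ are all $d^{0.1+o(1)}$, so the required dimension is $d^{0.7+o(1)}\le d$. The total regret is at least $\beta T/(2\Gamma)\ge d^{(k+1)/2-0.1-o(1)}$. ∎

## 6 Open Problems

We have not determined the constant in the exponent in part 3 of Corollary 2, or the shape of the transition near integer values of $\log T/\log d$. Our lower bound concerns learning against an adversary, so it leaves open whether the equilibria of Corollary 1 can be computed in polynomial time for fixed $\gamma$. The optimal rates under bandit feedback also remain open.

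## References

[1] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

[2] I. Anagnostides, G. Farina, M. Fishelson, H. Luo and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

[3] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[4] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

[5] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis and J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. *STOC*, 2025.

[6] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.

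[7] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

[8] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.

[9] D. Garber. Efficient online linear optimization with approximation algorithms. *NeurIPS*, 2017. arXiv:1709.03093.

[10] E. Hazan, W. Hu, Y. Li and Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018. arXiv:1804.07837.

[11] S. M. Kakade, A. T. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3), 2009.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[13] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), 2008.

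[14] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
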